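# Bisparse Blind Deconvolution without Extra Logarithms on Groups with Few Small Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flinth, Roth and Wunder recover an $s$-sparse filter $h\in\mathbb K^\mu$ and a $\sigma$-sparse message $b\in\mathbb K^n$ from the circular convolution $h*(Qb)$ by means of the hierarchical restricted isometry property (HiRIP). Their bound on $\mu$ exceeds the rate $sD$ of unstructured Gaussian measurements, where $D=\sigma\log(en/\sigma)$, by logarithmic terms. We show that these terms cannot all be removed for circular convolution: for $\sigma\ge2$, the HiRIP forces $\mu\gtrsim sD(1+\log(\mu)/D)^{0.3}$ for every encoder $Q$. We then show that they disappear for convolution over a finite group that has subexponentially many irreducible representations of each dimension. On such a group, a subgaussian encoder has the HiRIP, with any fixed constant and success probability, at the optimal order $\mu\asymp sD$. The groups can be chosen so that a convolution costs $O(\mu\log^5\mu)$ operations.

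## 1 Introduction

Structured random matrices are cheaper to store and to apply than fully random ones. In compressed sensing, their guarantees usually require a few more logarithmic factors in the number of measurements. This paper asks where those factors come from in the case of blind deconvolution. The relevant signal model is the following, with $\mathbb K\in\{\mathbb R,\mathbb C\}$.

**Definition 1** ([2]). A tensor $w=\sum_k e_k\otimes w_k\in\mathbb K^\mu\otimes\mathbb K^n$ is *$(s,\sigma)$-sparse* if it has at most $s$ non-zero blocks $w_k$, each with at most $\sigma$ non-zero entries. We write $T_{s,\sigma}$ for the set of such tensors of norm at most one.

### 1.1 HiHTP and the HiRIP

The HiRIP constant of a linear operator $\mathcal A$ is
$$\delta_{(s,\sigma)}(\mathcal A)=\sup_{w\in T_{s,\sigma}}\big|\|\mathcal Aw\|^2-\|w\|^2\big|.$$
The ordinary RIP constant $\delta_\sigma$ is defined in the same way with $\sigma$-sparse vectors. If $\delta_{(3s,2\sigma)}(\mathcal A)<1/\sqrt3$, the hierarchical hard thresholding pursuit (HiHTP) stably recovers all $(s,\sigma)$-sparse tensors [2, Theorem 1].

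Throughout, we put
$$D=\sigma\log(en/\sigma).$$
An unstructured Gaussian operator with $\mu$ rows has a small HiRIP constant once $\mu\gtrsim s\log(e\mu/s)+sD$. Up to constants, this is the condition $\mu\gtrsim sD$. We call $sD$ the *unstructured rate*.

### 1.2 Blind deconvolution

Let $G$ be a finite group of order $\mu$, and index the coordinates of $\mathbb K^\mu$ by $G$. Convolution is defined by
$$(h*x)(\ell)=\sum_{k\in G}h(k)\,x(k^{-1}\ell).$$
Given an encoder $Q\in\mathbb K^{\mu\times n}$, the bilinear map $(h,b)\mapsto h*(Qb)$ lifts to the linear operator
$$\mathcal C_Q(w)=\sum_{k\in G}e_k*(Qw_k),\qquad \mathcal C_Q(h\otimes b)=h*(Qb).$$
If $h$ is $s$-sparse and $b$ is $\sigma$-sparse, then $h\otimes b$ is $(s,\sigma)$-sparse.

Flinth, Roth and Wunder [1] treat circular convolution, $G=\mathbb Z_\mu$. For Gaussian $Q$, their main theorem states the HiRIP under the condition
$$\mu\gtrsim s\log(s)^2\log(\mu)\log(\mu n)+s\sigma\log(n).\tag{1}$$
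They point out that this agrees with the unstructured rate up to logarithms, and their experiments suggest that some of the logarithms come from the proof. This raises two questions. Can a better encoder reach the unstructured rate? If not, does every convolution structure carry such a loss?

### 1.3 The main result

Both questions have a negative answer. Here is a simplified statement.

**Main Result.** *Fix a HiRIP constant $\delta\in(0,1)$ and let $2\le\sigma\le n$.*

1. *On $G=\mathbb Z_\mu$, every encoder with $\delta_{(s,\sigma)}(\mathcal C_Q)\le\delta$ satisfies*
$$\mu\gtrsim_\delta sD\Big(1+\frac{\log\mu}{D}\Big)^{\alpha},\qquad \alpha=\log_2\frac{\pi^2}{8}>0.3 .$$
2. *Let $G$ range over a family of groups with at most $e^{o(d)}$ irreducible representations of dimension $d$, uniformly in the family. Then a Gaussian encoder has $\delta_{(s,\sigma)}(\mathcal C_Q)\le\delta$ with probability at least $0.99$ as soon as $\mu\ge CsD$. The constant $C$ depends only on $\delta$ and the family, and the order $sD$ is optimal.*

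The second part applies to the symmetric groups, to the groups $SL_2(\mathbb F_p)$, and to all non-abelian finite simple groups.

**Remark 1.** The contrast is clearest for $n=\sigma=2$. On the groups of the second part, HiHTP recovers every filter that occupies a small constant fraction of $G$. On $\mathbb Z_\mu$, the fraction covered by the HiRIP tends to zero, whatever the encoder.

### 1.4 Extensions

The growth condition is best possible in the following sense: the result fails if $e^{o(d)}$ is replaced by $e^{\beta d}$, for any $\beta>0$. We also construct suitable groups of every order, up to a constant factor, on which convolution takes nearly linear time. For fixed $\delta$ and all $s\le N$, this gives ordinary RIP matrices with $O(s\log(eN/s))$ rows that can be applied in $O(N\log^5(2N))$ operations.

### 1.5 Outline of the paper

Section 2 reviews earlier work. Section 3 contains the assumptions and the formal statements. The upper bound is proved in Section 4, and the lower bounds in Section 5.

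**Notation.** The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{2\to2}$. Inner products are linear in the second argument, and $\langle X,Y\rangle=\operatorname{tr}(X^*Y)$ for matrices. A *standard Gaussian* array has independent complex entries whose real and imaginary parts are independent $N(0,\frac12)$ variables. The symbol $\lesssim$ hides an absolute constant unless a subscript indicates otherwise.

A real matrix has the same RIP and HiRIP constants on real and on complex vectors, as one sees by separating real and imaginary parts. In the proofs, all signals are therefore complex.

## 2 Literature Review

**Circular convolution.** Romberg and Neelamani [4] proved the RIP for concatenated random circulant matrices with a loss of five logarithms. The chaos bound of Krahmer, Mendelson and Rauhut [5] is now the standard tool for such operators, and it underlies (1). An earlier HiRIP estimate for blind deconvolution [3] had an additional factor $s$. Our proofs do not use these results.

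**Fourier matrices and fast transforms.** Improving on Haviv and Regev [6], Burstein, Iosevich and Krause [7] showed that $O(s\log(2s)\log(eN/s))$ random rows of a unitary matrix with entries of equal modulus give the RIP. With proportionally many rows, this allows sparsity $N/(\log N\log\log N)$; see also [8]. Nelson, Price and Wootters [9] constructed fast RIP matrices with $O(s\log N\log^2(s\log N))$ rows. Ailon and Rauhut [10] reached the optimal number of rows for $s$ up to roughly $\sqrt N$.

In the other direction, Bourgain observed that every dense set of Walsh characters contains a large coset, which forces a logarithmic loss. The argument, with details due to Rodríguez-Piazza, appears in the appendix of [11]. Our lower bound adapts it. We replace cosets by Hilbert cubes of frequency bands, and we extract the dense set from an arbitrary encoder.

**Other groups.** Führ and Gilles [12] studied the RIP for measurements from group orbits, with polylogarithmic losses. Bazzi and Mitter [13] constructed good error-correcting codes from group algebras. Meshulam and Wigderson [14] related expansion in group algebras to an exponential bound on the number of irreducible representations of each dimension. Our hypothesis is a close relative of theirs.

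**Techniques.** Weighting description lengths by amplitude levels is an idea from the RIP literature; see [6] and especially [7]. Controlling the bias of a data-dependent choice through its entropy follows Russo and Zou [15]. We combine these ideas with a sequential coupling in the style of Marton, based on Talagrand's transport inequality [16].

**Conclusion.** For convolution operators, the cited guarantees all exceed the unstructured rate by an unbounded factor when $n$ is fixed and $s$ grows. We know of no earlier result that excludes this rate for all circular encoders, or that attains it for a convolution operator over the whole parameter range.

## 3 Bisparse blind deconvolution on a finite group

We use the encoder model of [1].

**Assumption 1.** The encoder is $Q=UA$. The matrix $A\in\mathbb K^{m\times n}$ is fixed and has $\delta_\sigma(A)<1$. The entries $\xi$ of $\sqrt\mu\,U\in\mathbb K^{\mu\times m}$ are independent and satisfy
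$$\mathbb E\xi=0,\qquad \mathbb E|\xi|^2=1,\qquad \mathbb E\exp(|\xi|^2/R^2)\le2 .$$

The choice $A=\mathrm{id}$ covers Gaussian and random sign encoders.

**Definition 2.** A function $\phi:\mathbb N\to[1,\infty)$ is *subexponential* if $\log\phi(d)=o(d)$. A finite group is *$\phi$-tame* if, for every $d$, it has at most $\phi(d)$ inequivalent irreducible complex representations of dimension $d$.

**Remark 2.** By theorems of Liebeck and Shalev [17, 18], the sum $\sum_\rho d_\rho^{-2}$ over the irreducible representations is bounded by an absolute constant $C$ for all symmetric groups and all non-abelian finite simple groups. These groups are therefore $\phi$-tame with $\phi(d)=Cd^2$. In contrast, $\mathbb Z_\mu$ has $\mu$ representations of dimension one.

**Theorem 1.** *Let $\phi$ be subexponential, $R>0$ and $\delta,\epsilon\in(0,1)$. There is a constant $C=C(\phi,R,\delta,\epsilon)$ with the following property. If $G$ is $\phi$-tame, $1\le\sigma\le n$, $Q$ satisfies Assumption 1, and*
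$$\mu\ge C\,s\sigma\log(en/\sigma),$$
*then $\delta_{(s,\sigma)}(\mathcal C_Q)\le\delta_\sigma(A)+\delta$ with probability at least $1-\epsilon$.*

Take $A=\mathrm{id}$, $\delta=1/4$ and the sparsities $(3s,\min(3\sigma,n))$. Then the theorem shows that HiHTP recovers all $(s,\sigma)$-sparse tensors at the unstructured rate.

**Theorem 2.** *Let $\delta\in(0,1)$, $1\le s\le\mu$ and $2\le\sigma\le n$.*

*(i) If a linear operator $\mathcal A:\mathbb K^\mu\otimes\mathbb K^n\to\mathbb K^\mu$ has $\delta_{(s,\sigma)}(\mathcal A)\le\delta$, then $\mu\gtrsim_\delta sD$.*

*(ii) If $G=\mathbb Z_\mu$ and $Q\in\mathbb K^{\mu\times n}$ is any matrix with $\delta_{(s,\sigma)}(\mathcal C_Q)\le\delta$, then*
$$\mu\gtrsim_\delta sD\Big(1+\frac{\log\mu}{D}\Big)^{\alpha},\qquad\alpha=\log_2\frac{\pi^2}{8}.$$

Part (i) is the usual packing bound, included to show that Theorem 1 has the optimal order. Part (ii) excludes that order for circular convolution whenever $D=o(\log\mu)$.

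The next statement shows that exponential growth cannot be allowed in Theorem 1.

**Proposition 3.** *For every $\beta\in(0,1)$, there are $e^{\beta d}$-tame groups and sparsities $s$ with $\mu/s\to\infty$ for which the following holds. A complex Gaussian encoder with $n=\sigma=1$ has $\delta_{(s,1)}(\mathcal C_Q)\ge\sqrt\beta/2$ with probability tending to one.*

**Remark 3.** We do not claim that the exponent $\alpha$ is optimal. Theorem 2 is compatible with the rate $s\log(\mu n)+s\sigma\log n$ suggested by the experiments in [1]. In Theorem 1, we do not obtain the dependence $\delta^{-2}$ of unstructured matrices. Finally, a multipath channel imposes the cyclic group, so Theorem 1 is directly usable only where the designer may choose the group.

### 3.1 Fast convolutions

**Proposition 4.** *There is a subexponential $\phi$ such that, for every $M\ge2$, some $\phi$-tame group has order $\mu$ with $M\le\mu\lesssim M$ and admits convolution in $O(\mu\log^5\mu)$ arithmetic operations.*

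*Proof.* For a prime $p\ge5$ and $0\le\ell\le p$, let
$$G_{p,\ell}=F\rtimes SL_2(\mathbb F_p),\qquad F=\mathbb F_p^{2\times\ell},$$
where the action is matrix multiplication.

The irreducible representations that are trivial on $F$ are those of $SL_2(\mathbb F_p)$. There are $p+4$ of them, and the non-trivial ones have dimension at least $(p-1)/2$.

Any other irreducible representation contains, on restriction to $F$, the whole orbit of a non-trivial character. Since $SL_2(\mathbb F_p)$ is transitive on non-zero vectors, such an orbit has at least $p^2-1$ elements. These representations thus have dimension at least $p^2-1$, and there are at most $|G_{p,\ell}|\le p^{2p+3}$ of them.

Hence every $G_{p,\ell}$ is $\phi_0$-tame with
$$\phi_0(d)=2d+5+(d+1)^{\sqrt{d+1}+2}.$$
A direct product of two such groups is $\phi$-tame with the subexponential function $\phi(d)=d\,\phi_0(d)^2$.

It suffices to treat large $M$. Choose a prime $p\in[\log M,2\log M]$ and the largest $\ell$ with $p^{2\ell}(p^3-p)\le M$. Then $\ell\le p$, and $x=M/|G_{p,\ell}|$ lies in $[1,p^2)$. By Bertrand's postulate, there is a prime $q\ge5$ with $x\le q^3-q\lesssim x$. The group $G=G_{p,\ell}\times G_{q,0}$ has the required order. It has the form $F\rtimes S$ with $|S|\lesssim p^5$.

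On this group,
$$(h*x)(\cdot,g)=\sum_{g'\in S}h(\cdot,g')*_F x(g'^{-1}\,\cdot\,,\,g'^{-1}g).$$
Composing a function on $F$ with an automorphism permutes its Fourier coefficients. The convolution therefore needs $3|S|$ fast Fourier transforms on $F$ and $O(|S|^2|F|)$ further operations. The total is $O(\mu\log\mu+\mu|S|)$. ∎

**Corollary 5.** *Let $\delta\in(0,1)$ and $1\le s\le N$. There is a random matrix with $N$ columns and $O_\delta(s\log(eN/s))$ rows that can be applied in $O(N\log^5(2N))$ arithmetic operations and has $\delta_s\le\delta$ with probability at least $0.99$.*

## 4 Proof of Theorem 1

The proof has five steps. We first introduce a width parameter for the signal set. We then reduce to a decoupled Gaussian chaos, and compare that chaos with a linear process. The fourth step bounds the linear process, and the fifth collects the estimates.

The role of tameness can be described briefly. A singular direction in a representation of dimension $d$ is tested against $d$ independent Gaussian rows. Naming the representation takes only $o(d)$ bits. Naming the direction accurately would take order $d$ bits, which is too many. Once the process is linear, however, the direction can be replaced by a very coarse unbiased rounding, and a small fraction of $d$ bits is enough.

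### 4.1 Preliminaries

Let $\rho$ run through the inequivalent irreducible unitary representations of $G$, with dimensions $d_\rho$. The Fourier transform
$$\hat x(\rho)=\sqrt{d_\rho/\mu}\,\sum_{k\in G}x(k)\rho(k)^*$$
is unitary and satisfies $\widehat{e_k*x}(\rho)=\hat x(\rho)\rho(k)^*$. For $w\in\mathbb C^\mu\otimes\mathbb C^m$, define
$$W_\rho=\sqrt{d_\rho/\mu}\,\sum_{k\in G}w_k\otimes\rho(k)^*\in\mathbb C^{md_\rho\times d_\rho}.\tag{2}$$
Then $\sum_\rho\|W_\rho\|_F^2=\|w\|^2$. If $q_1,\dots,q_m$ are the columns of $U$, then
$$Y_\rho:=\widehat{\mathcal C_Uw}(\rho)=d_\rho^{-1/2}\,\Phi_\rho W_\rho,\qquad \Phi_\rho=\sqrt\mu\,[\hat q_1(\rho),\dots,\hat q_m(\rho)].\tag{3}$$
When $\sqrt\mu\,U$ is standard Gaussian, the $\Phi_\rho$ are independent standard Gaussian matrices.

**Definition 3.** A random tensor $Z=\sum_ke_k\otimes Z_k$ is *admissible* if
$$\mathbb E\exp(\operatorname{Re}\langle Z_k,b\rangle)\le\exp(\|b\|^2/4)\qquad\text{for all }k\in G,\ b\in\mathbb C^m.$$
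Its blocks may depend on each other arbitrarily. The *width* of a set $\mathcal W$ is
$$\omega(\mathcal W)=\sup_{Z\text{ admissible}}\Big(\mathbb E\sup_{w\in\mathcal W}|\langle Z,w\rangle|^2\Big)^{1/2}.$$

We write $Aw$ for the blockwise application of $A$ to $w$.

**Lemma 6.** *If $\delta_\sigma(A)<1$, then $\omega(AT_{s,\sigma})^2\lesssim sD+s\log(e\mu/s)$. For the set of unit tensors with at most $s$ non-zero entries in total, $\omega^2\lesssim s\log(e\mu m/s)$.*

*Proof.* Let $Z$ be admissible. Let $X_k$ be the supremum of $|\langle Z_k,Ab\rangle|$ over $\sigma$-sparse unit vectors $b$. Taking a $\frac12$-net of the sphere on each support gives a set $\mathcal N$ with
$$|\mathcal N|\le\binom n\sigma5^{2\sigma}\le e^{5D},\qquad X_k\le2\max_{b\in\mathcal N}\operatorname{Re}\langle Z_k,Ab\rangle .$$
Since $\|Ab\|^2\le2$, we get $\mathbb P(X_k^2>t)\le e^{5D-t/8}$. For every $t>0$,
$$\sup_{w\in T_{s,\sigma}}|\langle Z,Aw\rangle|^2\le\max_{|S|=s}\sum_{k\in S}X_k^2\le st+\sum_k(X_k^2-t)_+ .$$
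With $t=40D+8\log(\mu/s)$, the expectation is at most $st+8s$. The second claim follows by applying the same truncation to the $\mu m$ entries of $Z$. ∎

We will prove the following general estimate.

**Theorem 7.** *Let $\phi$ be subexponential, let $G$ be $\phi$-tame, and let $U$ be as in Assumption 1. For every $\varepsilon>0$ and every non-empty subset $\mathcal W$ of the unit ball,*
$$\mathbb E\sup_{w\in\mathcal W}\big|\|\mathcal C_Uw\|^2-\|w\|^2\big|\le\varepsilon+C(\phi,R,\varepsilon)\,\frac{\omega(\mathcal W)^2}{\mu}.$$

We may assume that $\mathcal W$ contains $0$ and is invariant under multiplication by unimodular scalars. Put $\lambda=\omega(\mathcal W)^2/\mu$.

Fix $\eta\in(0,\frac13]$, to be chosen at the end. Choose $d_0=d_0(\phi,\eta)$ so that
$$\log\big(8d^3\phi(d)\big)\le\eta^2d\qquad\text{for all }d\ge d_0.\tag{4}$$
Call $\rho$ *large* if $d_\rho\ge d_0$, and *small* otherwise. For large $\rho$, put $r_\rho=\lfloor\eta^2d_\rho\rfloor$. Condition (4) implies $\eta^2d_\rho\ge2$, so
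$$1\le\eta^2d_\rho/2\le r_\rho\le\eta^2d_\rho.$$

### 4.2 Reduction to a decoupled Gaussian chaos

Let $\mathcal C$ and $\mathcal C'$ be independent copies of $\mathcal C_U$ in the case where $\sqrt\mu\,U$ is standard Gaussian. Set
$$X=\mathbb E\sup_{w\in\mathcal W}|\langle\mathcal Cw,\mathcal C'w\rangle|<\infty .$$

**Lemma 8.** *For every $U$ as in Assumption 1,*
$$\mathbb E\sup_{w\in\mathcal W}\big|\|\mathcal C_Uw\|^2-\|w\|^2\big|\lesssim_R X.$$

*Proof.* This is a standard combination of decoupling and comparison. The comparison principle is the following [19, Lemmas 4.6 and 6.3]. Let $X_i$ be independent centered real variables and $X_i'$ independent symmetric real variables. Suppose that $\mathbb P(|X_i|>t)\le K\,\mathbb P(|X'_i|>t)$ for all $t>0$, with $K\ge1$. Then, for vectors $x_i$ in a normed space,
$$\mathbb E\Big\|\sum X_ix_i\Big\|\le2K\,\mathbb E\Big\|\sum X'_ix_i\Big\|.$$

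Enumerate the entries of $\sqrt\mu\,U$ as $\xi_i$. Since $\mathbb E\|\mathcal C_Uw\|^2=\|w\|^2$, there are $x_{ij}\in\ell_\infty(\mathcal W)$ such that the left side of the lemma and $X$ are, respectively,
$$\mathbb E\Big\|\sum_{i\ne j}\bar\xi_i\xi_jx_{ij}+\sum_i(|\xi_i|^2-1)x_{ii}\Big\|\qquad\text{and}\qquad\mathbb E\Big\|\sum_{i,j}\bar g_ig'_jx_{ij}\Big\|.$$
Here $g$ and $g'$ are independent standard Gaussian vectors.

The off-diagonal sum equals $4\,\mathbb E_I\sum_{i\in I,j\notin I}\bar\xi_i\xi_jx_{ij}$, where $I$ is a uniformly random subset. By independence and Jensen's inequality, its expected norm is at most $4\,\mathbb E\|\sum_{i,j}\bar\xi_i\xi'_jx_{ij}\|$, with $\xi'$ an independent copy of $\xi$. Apply the comparison principle to the real and imaginary parts of $\xi$, and then of $\xi'$. This bounds the off-diagonal part by $C_RX$.

For the diagonal, compare $|\xi_i|^2-1$ with a multiple of $\operatorname{Re}(\bar g_ig_i')$, which has a two-sided exponential distribution. This gives the bound $C_R\,\mathbb E\|\sum_i\bar g_ig'_ix_{ii}\|$. The last sum is the average of $\sum_{i,j}\overline{\varepsilon_ig_i}\,\varepsilon_jg'_j\,x_{ij}$ over independent signs $\varepsilon_i$. Its expected norm is therefore at most $X$. ∎

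### 4.3 Linearizing the chaos

We need a deterministic inequality. Let $1\le r\le d\le p$. For $V\in\mathbb C^{p\times d}$, choose a singular value decomposition $V=\sum_{i\le d}\varsigma_iv_iu_i^*$ with decreasing $\varsigma_i$. Define
$$t=\frac{\|V\|_F}{\sqrt r},\qquad c_i=\frac{(\varsigma_i^2-t^2)_+}{\varsigma_i},\qquad M(V)=\big[\,tI_d\ \big|\ c_1u_1,\dots,c_ru_r\,\big],$$
with $c_i=0$ when $\varsigma_i=0$. Note that $rt^2=\|V\|_F^2$ and $\sum_ic_i^2\le\|V\|_F^2$.

**Lemma 9.** *For all $V,V'\in\mathbb C^{p\times d}$ and all choices of the decompositions,*
$$\|VV^*-V'V'^*\|_F\le5\,\|VM(V)-V'M(V')\|_F .$$

*Proof.* Let $P_t(V)$ be obtained from $V$ by replacing each $\varsigma_i$ with $\min(\varsigma_i,t)$. This is the nearest-point projection onto the operator-norm ball of radius $t$. It is therefore a contraction in the Frobenius norm.

Put $L=[v_1,\dots,v_r]$ and $\Lambda=\operatorname{diag}((\varsigma_i^2-t^2)_+)_{i\le r}$. Since $\varsigma_i\le t$ for $i\ge r$,
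$$VV^*=P_t(V)P_t(V)^*+L\Lambda L^*,\qquad VM(V)=[\,tV\mid L\Lambda\,].$$
Use primes for the objects belonging to $V'$, and assume $t\le t'$. Change first the matrix and then the threshold. Because $\min(\varsigma,t')^2-\min(\varsigma,t)^2\le2\varsigma(t'-t)$, we obtain
$$\|P_t(V)P_t(V)^*-P_{t'}(V')P_{t'}(V')^*\|_F\le2t\|V-V'\|_F+2(t'-t)\|V'\|_F .$$
The right side is at most $\sqrt8\,\|tV-t'V'\|_F$. Indeed, $\|V\|_F\le\|V'\|_F$ gives
$$\begin{aligned}\|tV-t'V'\|_F^2&=tt'\|V-V'\|_F^2+(t'-t)\big(t'\|V'\|_F^2-t\|V\|_F^2\big)\\&\ge t^2\|V-V'\|_F^2+(t'-t)^2\|V'\|_F^2 .\end{aligned}$$

For the remaining part, write
$$L\Lambda L^*-L'\Lambda'L'^*=(L\Lambda-L'\Lambda')L^*+L'(\Lambda'-\Lambda)L^*+L'(L\Lambda-L'\Lambda')^* .$$
The diagonal entries of $\Lambda$ are the column norms of $L\Lambda$, so $\|\Lambda-\Lambda'\|_F\le\|L\Lambda-L'\Lambda'\|_F$. The displayed matrix thus has norm at most $3\|L\Lambda-L'\Lambda'\|_F$. By Cauchy–Schwarz, the lemma holds with the constant $\sqrt{8+9}<5$. ∎

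For the rest of this subsection and the next, $\rho$ runs over the large representations unless stated otherwise. Let $\mathcal M$ be the set of families
$$M_\rho=\big[\,c_{\rho,0}I_{d_\rho}\ \big|\ c_{\rho,1}u_{\rho,1},\dots,c_{\rho,r_\rho}u_{\rho,r_\rho}\big]$$
in which the vectors $u_{\rho,i}\in\mathbb C^{d_\rho}$ are orthonormal for each $\rho$, the coefficients are non-negative, and
$$\sum_\rho r_\rho c_{\rho,0}^2\le1,\qquad\sum_\rho\sum_{i\ge1}c_{\rho,i}^2\le1.\tag{5}$$
For families $\Gamma=(\Gamma_\rho)$ with $\Gamma_\rho\in\mathbb C^{md_\rho\times(d_\rho+r_\rho)}$, define the seminorm
$$\|\Gamma\|_\star=\sup_{w\in\mathcal W,\;M\in\mathcal M}\ \sum_\rho d_\rho^{-1/2}\operatorname{Re}\langle\Gamma_\rho,W_\rho M_\rho\rangle .$$
Let $\Theta=\mathbb E\|\Gamma\|_\star$ for standard Gaussian $\Gamma$.

**Lemma 10.** *With $C_0=\sum_{d<d_0}d^2\phi(d)$, we have $X\lesssim C_0\lambda+\Theta+\Theta^2$.*

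*Proof.* By (3), $\langle\mathcal Cw,\mathcal C'w\rangle$ is the sum of $\langle Y_\rho,Y'_\rho\rangle$ over all representations.

Each entry of $Y_\rho$ has the form $\mu^{-1/2}\langle Z,w\rangle$, where every block $Z_k$ is a standard Gaussian vector because $\rho(k)$ is unitary. Hence $\mathbb E\sup_w\|Y_\rho\|_F^2\le d_\rho^2\lambda$. The small representations thus contribute at most $C_0\lambda$ to $X$.

Since $0\in\mathcal W$ and the law of $\Phi'$ is invariant under multiplication by $\pm1,\pm\mathrm i$, the large representations contribute at most $4X_1$, where
$$X_1=\mathbb E\sup_w\sum_\rho d_\rho^{-1/2}\operatorname{Re}\langle Y_\rho W_\rho^*,\Phi'_\rho\rangle .$$

Condition on $\Phi$. For each $w$, put
$$V_\rho=\begin{bmatrix}Y_\rho\\ W_\rho\end{bmatrix},\qquad M_\rho=M(V_\rho)\quad\text{with }r=r_\rho .$$
The matrix $Y_\rho W_\rho^*$ is a block of $V_\rho V_\rho^*$. By Lemma 9, the increments of the process defining $X_1$ are dominated in $L_2$ by those of
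$$w\mapsto5\sum_\rho d_\rho^{-1/2}\operatorname{Re}\big(\langle\Psi_\rho,Y_\rho M_\rho\rangle+\langle\Gamma_\rho,W_\rho M_\rho\rangle\big).$$
Here $\Psi_\rho\in\mathbb C^{d_\rho\times(d_\rho+r_\rho)}$ and $\Gamma_\rho$ are new independent standard Gaussian matrices.

Let $B^2=1+\sup_w\|\mathcal Cw\|^2$. Then $(M_\rho/B)_\rho\in\mathcal M$. Moreover,
$$\langle\Psi_\rho,Y_\rho M_\rho\rangle=\langle\tilde\Gamma_\rho,W_\rho M_\rho\rangle,\qquad\tilde\Gamma_\rho=d_\rho^{-1/2}\Phi_\rho^*\Psi_\rho .$$
The Sudakov–Fernique inequality gives
$$X_1\le5\,\mathbb E\big[B\,(\|\tilde\Gamma\|_\star+\|\Gamma\|_\star)\big].\tag{6}$$

Given $\Psi$, the family $\tilde\Gamma$ is centered Gaussian. Its covariance is at most $\kappa^2$ times that of $\Gamma$, where $\kappa=\max_\rho d_\rho^{-1/2}\|\Psi_\rho\|_{2\to2}$. Adding an independent Gaussian and applying Jensen's inequality yields
$$\mathbb E\|\tilde\Gamma\|_\star^2\le\mathbb E\kappa^2\cdot\mathbb E\|\Gamma\|_\star^2 .$$
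The usual Gaussian operator norm bound reads $\mathbb P(\|\Psi_\rho\|_{2\to2}>(4+t)\sqrt{d_\rho})\le e^{-d_\rho t^2}$. By (4), there are at most $e^d$ large representations of dimension $d$. A union bound gives $\mathbb E\kappa^2\lesssim1$.

The moments of a Gaussian seminorm are equivalent, so $\mathbb E\|\Gamma\|_\star^2\lesssim\Theta^2$. Lemma 8 gives $\mathbb EB^2\lesssim1+X$. Applying Cauchy–Schwarz in (6), we conclude that
$$X\lesssim C_0\lambda+\Theta\sqrt{1+X}.$$
Solving for $X$ proves the lemma. ∎

### 4.4 Rounding and transport

We use Talagrand's inequality for the triangular transport. Let $x$ be a random vector in $\mathbb R^N$ with a density. Define $x'_i$ as the image of $x_i$ under the increasing map that carries the conditional law of $x_i$, given $x_1,\dots,x_{i-1}$, to $N(0,\frac12)$. By construction, for each $i$, the variables $x'_i,\dots,x'_N$ are independent $N(0,\frac12)$ variables, and they are independent of $(x_1,\dots,x_{i-1})$.

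**Theorem 11** (Talagrand [16]). *The quantity $\mathbb E\|x-x'\|^2$ is at most the relative entropy of the law of $x$ with respect to $N(0,\frac12)^{\otimes N}$.*

This is the one-dimensional inequality of [16], applied coordinate by coordinate and summed with the chain rule.

**Proposition 12.** $\ \Theta\lesssim\sqrt{\eta\log(1/\eta)}+\sqrt\lambda/\eta$.

*Proof.* It suffices to bound the expected maximum over a finite subset of $\mathcal W\times\mathcal M$. Let $(w,M)$ be a maximizer, regarded as a function of $\Gamma$.

An *item* is a pair $a=(\rho,i)$ with $0\le i\le r_\rho$. We write $\rho_a=\rho$, $d_a=d_\rho$ and $W_a=W_\rho$. Let $E_a=I_{d_\rho}$ if $i=0$, and $E_a=u_{\rho,i}$ otherwise. Let $\Gamma_a$ consist of the corresponding columns of $\Gamma_\rho$. The maximum equals
$$\sum_a x_a\operatorname{Re}\langle\Gamma_a,W_aE_a\rangle,\qquad x_a=c_a/\sqrt{d_a}\le\eta .$$

*Step 1: unbiased rounding.* Put $\tau_j=2^{-j}\eta$ for $j\ge0$. Given $\Gamma$, make the following independent random choices.

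- If $\tau_j/2<x_a\le\tau_j$, place $a$ in the set $I_j$ with probability $x_a/\tau_j$.
- For $a=(\rho,0)$, set $\Xi_a=I_{d_\rho}$. For every other item, obtain $\Xi_a$ by rounding each of the $2d_a$ real coordinates of $E_a$ to one of the two neighbouring multiples of $h_a=1/(\eta\sqrt{d_a})$, so that the mean is preserved.

The sets $I_j$ are disjoint, and only finitely many levels $j$ can occur. The expected maximum equals
$$\mathbb E\sum_j\tau_j\sum_{a\in I_j}\operatorname{Re}\langle\Gamma_a,W_a\Xi_a\rangle.\tag{7}$$

The rounding error has covariance at most $\frac12h_a^2I$. Orthonormality of the $u_{\rho,i}$ and the bound $r_\rho\le\eta^2d_\rho$ give
$$\mathbb E\sum_a\|W_a\Xi_a\|_F^2\le\mathbb E\sum_\rho\Big(2+\frac{r_\rho}{2\eta^2d_\rho}\Big)\|W_\rho\|_F^2\le3.\tag{8}$$
A rounded vector has norm at most $1+\sqrt2/\eta\le2/\eta$. For $a=(\rho,0)$, we have $\|\Xi_a\|_F^2=d_\rho\le2r_\rho/\eta^2$. Also, $\tau_j^2d_a\le4c_a^2$ for $a\in I_j$. Thus (5) gives, for every outcome,
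$$\sum_j\tau_j^2\sum_{a\in I_j}d_a\le8,\qquad\sum_j\tau_j^2\sum_{a\in I_j}d_a\|\Xi_a\|_F^2\le\frac{25}{\eta^2}.\tag{9}$$

*Step 2: the rounded data have small entropy.* Let $\mathsf m_j=(I_j,(\Xi_a)_{a\in I_j})$. This variable takes finitely many values. Its Shannon entropy $H(\mathsf m_j)$ is at most $\mathbb E[-\log\pi(\mathsf m_j)]$ for any probability distribution $\pi$.

Under $\pi$, include each item independently with probability $\pi_a=1/(8d_a^3\phi(d_a))$. Give each real coordinate of an included vector the value $h_az$, for $z\in\mathbb Z$, with probability $\frac{1-\eta}{1+\eta}\eta^{|z|}$.

There are at most $2d\phi(d)$ items of dimension $d$, so $\sum_a\pi_a\le\frac12$. The excluded items therefore contribute at most $1$ to $-\log\pi(\mathsf m_j)$. By (4), naming an included item contributes at most $\eta^2d_a$.

Rounding never reverses a sign. Hence the integers $z$ describing $\Xi_a$ have conditional expected absolute sum at most $\sqrt{2d_a}/h_a=\sqrt2\,\eta d_a$. Their expected contribution is at most
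$$2d_a\log\frac{1+\eta}{1-\eta}+\sqrt2\,\eta d_a\log\frac1\eta .$$
Since $\eta\le\frac13$, these bounds add up to
$$H(\mathsf m_j)\le1+8\eta\log(1/\eta)\,\mathbb E\sum_{a\in I_j}d_a .$$
Subadditivity of entropy, the geometric decay of $\tau_j$, and (9) now give
$$\sum_j\tau_j^2H(\mathsf m_0,\dots,\mathsf m_j)\le\frac43\sum_j\tau_j^2H(\mathsf m_j)\lesssim\eta\log(1/\eta).\tag{10}$$

*Step 3: transport, one level at a time.* Fix $j$ and condition on a value of $(\mathsf m_0,\dots,\mathsf m_j)$ that has probability $p>0$. This fixes the sets $I_0,\dots,I_j$. The conditional law of $(\Gamma_a)_{a\in I_0\cup\dots\cup I_j}$ has density at most $1/p$ with respect to the standard Gaussian law. Its relative entropy is thus at most $\log(1/p)$.

Apply the triangular transport with the coordinates of $I_j$ ordered last. Keep only the images of those last coordinates, and call them $(\Gamma'_a)_{a\in I_j}$. Averaging Theorem 11 over the conditioning gives
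$$\mathbb E\sum_{a\in I_j}\|\Gamma_a-\Gamma'_a\|_F^2\le H(\mathsf m_0,\dots,\mathsf m_j).$$
By Cauchy–Schwarz, (8) and (10), replacing every $\Gamma_a$ by $\Gamma'_a$ changes (7) by at most
$$\Big(3\sum_j\tau_j^2H(\mathsf m_0,\dots,\mathsf m_j)\Big)^{1/2}\lesssim\sqrt{\eta\log(1/\eta)}.\tag{11}$$

*Step 4: the transported process is admissible.* Let $\mathcal F_j$ be generated by $\mathsf m_0,\dots,\mathsf m_j$ and the $\Gamma_a$ with $a\in I_0\cup\dots\cup I_{j-1}$. These $\sigma$-algebras increase. The array $(\Gamma'_a)_{a\in I_j}$ is $\mathcal F_{j+1}$-measurable, and it is standard Gaussian conditionally on $\mathcal F_j$.

Define a random tensor $Z$ by
$$\langle Z_k,b\rangle=\frac\eta5\sum_j\tau_j\sum_{a\in I_j}\sqrt{d_a}\,\big\langle\Gamma'_a,(b\otimes\rho_a(k)^*)\,\Xi_a\big\rangle .$$
For fixed $k$ and $b$, this is a martingale sum with conditionally Gaussian increments. Unitarity gives $\|(b\otimes\rho_a(k)^*)\Xi_a\|_F=\|b\|\,\|\Xi_a\|_F$. By (9), the conditional variances of the real parts sum to at most $\|b\|^2/2$. The exponential martingale then shows that $Z$ is admissible.

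By (2),
$$\sum_j\tau_j\sum_{a\in I_j}\langle\Gamma'_a,W_a\Xi_a\rangle=\frac5{\eta\sqrt\mu}\langle Z,w\rangle .$$
The expected modulus is at most $5\sqrt\lambda/\eta$, however $w$ depends on $Z$. Together with (11), this bounds (7) as claimed. ∎

### 4.5 Conclusion

*Proof of Theorem 7.* Combine Lemma 8, Lemma 10 and Proposition 12, and use $\sqrt\lambda/\eta\le\eta+\lambda/\eta^3$. This gives
$$\mathbb E\sup_{w\in\mathcal W}\big|\|\mathcal C_Uw\|^2-\|w\|^2\big|\lesssim_R\sqrt{\eta\log(1/\eta)}+(C_0+\eta^{-3})\lambda .$$
Choose $\eta$ so that the first term contributes at most $\varepsilon$. Then $C_0$ depends only on $\phi$, $R$ and $\varepsilon$. ∎

*Proof of Theorem 1.* We factor out $A$ as in [1]. We have $\mathcal C_Qw=\mathcal C_U(Aw)$, and $|\|Aw\|^2-\|w\|^2|\le\delta_\sigma(A)$ on $T_{s,\sigma}$. The set $\mathcal W=AT_{s,\sigma}/\sqrt2$ lies in the unit ball, and
$$\delta_{(s,\sigma)}(\mathcal C_Q)\le\delta_\sigma(A)+2\sup_{w\in\mathcal W}\big|\|\mathcal C_Uw\|^2-\|w\|^2\big| .$$
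If $\mu\ge CsD$ with $C\ge1$, Lemma 6 gives $\lambda\lesssim(2+\log C)/C$. Apply Theorem 7 with $\varepsilon=\delta\epsilon/4$. For large enough $C$, the supremum has expectation at most $\delta\epsilon/2$. Markov's inequality finishes the proof. ∎

*Proof of Corollary 5.* Take the group from Proposition 4 with $M=C_\delta s\log(eN/s)$. If $\mu\ge N$, use the identity matrix.

Otherwise, put $m=\lceil N/\mu\rceil$, so that $\mu m\le2N$, and let $\sqrt\mu\,U$ have independent random signs as entries. For large $C_\delta$, the second part of Lemma 6, Theorem 7 and Markov's inequality give $\delta_s(\mathcal C_U)\le\delta$ with probability at least $0.99$. Keep any $N$ columns. Applying the matrix takes $m$ convolutions. ∎

## 5 Proof of the lower bounds

For Theorem 2(ii), we find one message whose codeword is small on many frequency bands. Among these bands we locate a Hilbert cube, which carries a concentrated filter. In Sections 5.1–5.3, put $\theta=\frac12\sqrt{1-\delta}$.

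### 5.1 Preliminaries

Fix a $\frac12$-separated set $\mathcal B$ of $\lfloor\sigma/2\rfloor$-sparse unit vectors in $\mathbb C^n$ with
$$e^{cD}\le|\mathcal B|\le e^{5D}.$$
The lower bound is the standard packing of supports [20, Lemma 10.12] when $n/\sigma$ is large, and a packing of a single sphere otherwise. The upper bound follows by comparing volumes.

*Proof of Theorem 2(i).* By the Gilbert–Varshamov bound, there are at least $|\mathcal B|^{s/6}$ words in $\mathcal B^s$ that differ pairwise in at least $s/4$ places. Place these words on $s$ fixed blocks and divide by $\sqrt s$. The resulting unit tensors are $\frac14$-separated, and their differences are $(s,\sigma)$-sparse.

Their images under $\mathcal A$ are $\theta/2$-separated and have norm at most $\sqrt2$. Comparing volumes in $\mathbb C^\mu$ gives $|\mathcal B|^{s/6}\le(1+6/\theta)^{2\mu}$, which is the claim. ∎

Now let $G=\mathbb Z_\mu$ and $\delta_{(s,\sigma)}(\mathcal C_Q)\le\delta$. By part (i), we may assume that $\log\mu$ exceeds a sufficiently large multiple of $D$, depending on $\delta$. Write $\chi_a(k)=e^{2\pi\mathrm iak/\mu}$.

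### 5.2 A codeword that is small on many bands

**Lemma 13.** *There are an integer $\nu$ with $D\lesssim_\delta\nu\le D$, a unit vector $u\in\mathbb C^\mu$, and a $\sigma$-sparse unit vector $b$ with the following properties.*

1. *The spectrum of $u$ lies in $\{0,\dots,\nu-1\}$, and $\|u\|_1\le2\sqrt{\mu/\nu}$.*
2. *The set $\Omega=\{a\in\mathbb Z_\mu:\|(\chi_au)*Qb\|\le\theta\}$ has at least $2e^{-C_1D}\mu$ elements, where $C_1\ge1$ depends only on $\delta$.*

*Proof.* Let $\nu$ be the largest positive integer with
$$2(1+12/\theta)^{2\nu}<|\mathcal B|.\tag{12}$$
If there is none, then $D\lesssim_\delta1$, and we set $\nu=1$. In both cases $D\lesssim_\delta\nu\le D$.

Put $l=\lceil\nu/2\rceil$, and let $u$ be the normalization of $(\chi_0+\dots+\chi_{l-1})^2$. Before normalization, this vector has $\ell_1$-norm $\mu l$ and squared $\ell_2$-norm at least $\mu l^3/2$. This proves the first property.

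The linear map $L_a:b\mapsto(\chi_au)*Qb$ has rank at most $\nu$. For every $\sigma$-sparse unit vector $b$, Parseval's identity and the HiRIP give
$$\frac1\mu\sum_a\|L_ab\|^2=\|Qb\|^2\le2 .$$

Suppose that (12) holds. For at least half of all $a$, the average of $\|L_ab\|^2$ over $\mathcal B$ is at most $4$. For such an $a$, at least half of $\mathcal B$ is mapped into a ball of radius $3$ in a space of complex dimension at most $\nu$. By (12), two of these images are within $\theta/2$ of each other. The normalized difference $b$ of the two vectors is $\sigma$-sparse and satisfies $\|L_ab\|\le\theta$. There are at most $e^{10D}$ such differences, so one of them works for at least $e^{-10D}\mu/2$ values of $a$.

In the remaining case, $L_a$ has rank at most one. Restrict it to the first two coordinates. For at least half of all $a$, the restriction has norm at most $3$, and it always has a unit kernel vector. A fixed $\theta/3$-net of the unit sphere of $\mathbb C^2$ therefore contains some $b$ with $\|L_ab\|\le\theta$. The net has $O_\delta(1)$ elements, and the pigeonhole principle applies again. ∎

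### 5.3 A concentrated filter on a Hilbert cube

*Proof of Theorem 2(ii).* Let $t\ge0$ be the largest integer with $2^tC_1D\le\frac12\log\mu$. Then
$$2^t\gtrsim_\delta1+\frac{\log\mu}{D},\qquad 2^t\nu\le\tfrac12\log\mu\le\mu^{1/4}.\tag{13}$$

Start with $\Omega_0=\Omega$ and $P_0=\{0,\dots,\nu-1\}$. For $i=1,\dots,t$, we choose $a_i\notin P_{i-1}-P_{i-1}$ and set
$$\Omega_i=\Omega_{i-1}\cap(\Omega_{i-1}-a_i),\qquad P_i=P_{i-1}\cup(P_{i-1}+a_i).$$
We claim that this can be done with $|\Omega_i|\ge2e^{-2^iC_1D}\mu$.

Assume the bound for $i-1$. By the choice of $t$ and (13), $|\Omega_{i-1}|\ge2\sqrt\mu\ge2|P_{i-1}|^2$. In the identity
$$\sum_a|\Omega_{i-1}\cap(\Omega_{i-1}-a)|=|\Omega_{i-1}|^2,$$
the excluded values of $a$ thus contribute at most one half. Some permitted $a_i$ gives $|\Omega_i|\ge|\Omega_{i-1}|^2/(2\mu)$, which proves the claim.

Choose $a_0\in\Omega_t$. All sums $a_0+\sum_{i\in I}a_i$ with $I\subseteq\{1,\dots,t\}$ lie in $\Omega$, and the corresponding translates of $P_0$ are disjoint. For unimodular numbers $\zeta_i$, define the pointwise product
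$$f=\chi_{a_0}u\prod_{i=1}^t\frac{1+\zeta_i\chi_{a_i}}{\sqrt2}.$$
Its expansion consists of $2^t$ modulated copies of $u$ with disjoint spectra. Therefore
$$\|f\|=1,\qquad\|f*Qb\|\le\theta .$$

Take the $\zeta_i$ independent and uniform on the circle. Since $\mathbb E|1+\zeta_i|=4/\pi$, we have $\mathbb E\|f\|_1=(\sqrt8/\pi)^t\|u\|_1$. Some choice of phases hence satisfies
$$\|f\|_1^2\le\frac{4\mu}{\nu}\,2^{-\alpha t}.\tag{14}$$

On the other hand, the map $h\mapsto h*Qb$ has $s$-RIP constant at most $\delta$. Split $f$ into pieces $f_0,f_1,\dots$ of $s$ entries each, in order of decreasing modulus. Then $\sum_{i\ge1}\|f_i\|\le\|f\|_1/\sqrt s$, and so
$$\theta\ge\|f*Qb\|\ge2\theta\|f_0\|-\sqrt2\sum_{i\ge1}\|f_i\|\ge2\theta-\frac{3\|f\|_1}{\sqrt s}.$$
Thus $\|f\|_1^2\ge\theta^2s/9$. Together with (14), this gives $\mu\gtrsim_\delta s\nu2^{\alpha t}$. The theorem follows from (13) and $\nu\gtrsim_\delta D$. ∎

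### 5.4 Exponential growth is not enough

*Proof of Proposition 3.* Let $p$ be a large prime, $J=\lfloor e^{\beta p/3}\rfloor$ and $G=SL_2(\mathbb F_p)^J$. Put $d_1=(p-1)/2$.

An irreducible representation of $G$ with $t$ non-trivial tensor factors has dimension at least $d_1^t\ge td_1$. For large $p$, the number of irreducible representations of dimension $d$ is therefore at most
$$(1+J(p+3))^{d/d_1}\le e^{\beta d}.$$

Let $h_j$ be the normalized indicator of the subgroup whose $j$-th component is upper triangular. It is $s$-sparse with $s=\mu/(p+1)$. Let $\rho_j$ be the $p$-dimensional irreducible constituent of the action of the $j$-th factor on the projective line. The subgroup fixes exactly one line in $\rho_j$, spanned by a unit vector $v_j$.

For $w=h_j$, formula (2) gives $W_{\rho_j}=\sqrt{p/(p+1)}\,v_jv_j^*$. By (3),
$$\|\mathcal C_Qh_j\|^2\ge\frac{\|\Phi_{\rho_j}v_j\|^2}{p+1}.$$
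The numerators are independent, and each is a sum of $p$ independent standard exponential variables.

Put $x=\sqrt\beta/2$. By Cramér's theorem, each ratio exceeds $1+x$ with probability
$$e^{-p(x-\log(1+x))+o(p)}\ge e^{-\beta p/4}$$
for large $p$. Since $Je^{-\beta p/4}\to\infty$, at least one ratio does so with probability tending to one. ∎
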